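\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\J}{\mathcal{J}}

\title{Relative Ignorability and Collapsibility: A Dichotomy for Reinforcement Learning with Missing State Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A missing variable that affects all actions equally does not change the optimal decision, so one expects that a learner may ignore it. We show that this depends on the scale on which ``equally'' is measured, and we determine exactly which scales are safe. We consider decision processes with $H$ steps, a binary outcome, arbitrary hidden dynamics, and an overlap condition on the observed variables. If the missing variables do not modify the effects of actions on a given smooth scale, then near-optimal policies can be learned from polynomially many episodes if and only if that scale is collapsible to first order. The risk difference and the relative risk meet this condition. For the odds ratio, the hazard ratio and every other scale that fails it, the minimax number of episodes is $\exp(\widetilde\Theta(\sqrt H))$, even with two actions and two observed values. More generally, $r$ rollouts per episode permit polynomial learning exactly when a function attached to the scale is a polynomial of degree at most $r$. The odds ratio needs two rollouts, and no fixed number is enough for the hazard ratio.
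\end{abstract}

\section{Introduction}

Reinforcement learning agents rarely see every variable that influences their rewards. Consider, for example, an agent that chooses a sequence of treatments for a patient with sepsis in order to maximize the probability of survival \cite{komorowski}. Its inputs omit many prognostic factors. Bleile, Phung and Tran \cite{bleile} propose that such a factor need not be modelled when it affects all treatments equally, and they call it \emph{relatively ignorable}. Their convergence theorem iterates an exact Bellman operator on the complete state. It leaves open the question behind their examples: can an agent that never sees the missing variables learn the optimal policy from a reasonable amount of data?

To ask this question, one must say what ``equally'' means. A drug may add the same amount to every patient's probability of survival. It may instead multiply every patient's risk of death, or odds of death, by the same factor. In all three cases the missing variable does not change the ranking of the drugs, and a policy based on the current observation is as good as one with complete information. For a single decision, a randomized trial finds a near-optimal drug in all three cases.

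The current paper shows that these cases separate when decisions are sequential. To each scale we attach a \emph{profile} $\lambda$, defined so that a small effect $t$ changes a success probability $v$ by about $t\lambda(v)$. Our main result is that, under overlap, \emph{relative ignorability guarantees learning from polynomially many episodes if and only if $\lambda$ is affine}. For scales given by a link function, this is the classical condition of collapsibility. On every other scale, any algorithm needs $\exp(\Omega(\sqrt H))$ episodes in the worst case. The exponent is sharp up to a factor $\sqrt{\log H}$, and the lower bound persists when the missing variable never changes during an episode.

The dichotomy is the first level of a hierarchy. Suppose that the learner may run $r$ rollouts that branch from common hidden states, as it can in a simulator. Then polynomial learning is possible if and only if $\lambda$ is a polynomial of degree at most $r$. Table \ref{tab} lists the consequences for the usual scales.

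\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
Scale & Link $\ell(v)$ & Profile $\lambda(v)$ & Rollouts needed\\
\hline
Risk difference & $v$ & $1$ & $1$\\
Relative risk of survival & $\log v$ & $v$ & $1$\\
Relative risk of death & $-\log(1-v)$ & $1-v$ & $1$\\
Odds ratio & $\log(v/(1-v))$ & $v(1-v)$ & $2$\\
Hazard ratio & $-\log(-\log v)$ & $-v\log v$ & no fixed number\\
\hline
\end{tabular}
\caption{The least number of rollouts per episode with which relative ignorability guarantees polynomial learning. Here $v$ is the probability of survival.}
\label{tab}
\end{table}

\section{Background}

An effect measure is \emph{collapsible} if an effect that is the same in all strata of a population is also the effect in the whole population \cite{greenland}. Gail, Wieand and Piantadosi \cite{gail} studied randomized trials analysed with a prognostic covariate left out. They found that linear and exponential regressions are essentially the only ones in which the omission never biases the treatment effect. The bias in other models changes the size of the effect, but it does not change which treatment is better.

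For sequences of treatments, Murphy \cite{murphy} and Robins \cite{robins} model the effect of each action when later actions are optimal, and leave the baseline prognosis unspecified. Such structural nested models have unbiased estimating equations for the identity and log links. The logit link does not have them in general, even with known randomization probabilities \cite{rotnitzky,vansteelandt}. These facts concern the estimation of a parameter. They do not settle the cost of finding a good policy, because estimation errors can grow from step to step, and because a good policy might be found without estimating the parameter.

In reinforcement learning, omitting variables is a form of state abstraction \cite{lwl}. If the optimal action values depend only on the observation, polynomial learning is possible \cite{jiang}. If the observation determines only an optimal action, a hidden combination lock forces exponentially many episodes \cite{kal}. The conditions studied here lie between these two.

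\section{Preliminaries}

We consider a Markov Decision Process with times $j=1,\dots,H$, where:
\begin{itemize}
\item The \emph{state} $X_j$ lies in a countable set $\mathcal X_j$. The \emph{action} $A_j$ lies in a set $\mathcal A$ of size $K\ge2$.
\item The initial state has law $\mu$, and $X_{j+1}$ has law $\Gamma_j(\cdot\mid X_j,A_j)$.
\item The \emph{outcome} $Y\in\{0,1\}$ follows the last action and has mean $\rho(X_H,A_H)\in I$. Here $I\subset(0,1)$ is a fixed compact interval of positive length.
\item The \emph{observation} is $O_j=\mathcal O_j(X_j)$, where $\mathcal O_j$ maps $\mathcal X_j$ onto a known set $\mathcal X_j^o$ of size at most $S$. The learner sees only observations, actions and outcomes.
\item A \emph{policy} chooses actions from the observed history, possibly at random. It is \emph{reactive} if $A_j=\pi_j(O_j)$ for deterministic maps $\pi_j$.
\end{itemize}

The optimal values under complete information are
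\[
Q_H^*=\rho,\qquad V_j^*(x)=\max_aQ_j^*(x,a),\qquad Q_j^*(x,a)=\sum_{x'}\Gamma_j(x'\mid x,a)V_{j+1}^*(x').
\]
The values $Q_j^\pi,V_j^\pi$ of a reactive policy are defined with $\pi_j$ in place of the maximum. All these values lie in $I$. Put $\Delta_j(x,a)=V_j^*(x)-Q_j^*(x,a)\ge0$. Telescoping gives the standard identity \cite{murphy}
\begin{equation}\label{eq:pd}
V_k^*(X_k)-\E^\pi[Y\mid X_k]=\E^\pi\Big[\sum_{j\ge k}\Delta_j(X_j,A_j)\Bigm|X_k\Big]
\end{equation}
for every policy $\pi$. The \emph{loss} of $\pi$ is $\E V_1^*(X_1)-\E^\pi Y$.

\begin{definition}[Scale and Profile]
A scale is a $C^2$ function $m:I\times I\to\mathbb R$ with $m(v,v)=0$ and $\partial_um(v,u)<0$. Its profile is $\lambda(v)=-1/\partial_um(v,u)|_{u=v}$. The scale is collapsible to first order if $\lambda$ is affine.
\end{definition}

The number $m(v,u)$ measures the benefit of success probability $v$ over $u$. By compactness and Taylor's theorem, there is $\kappa\ge1$ such that, for all $u\le v$ in $I$,
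\begin{gather}
\kappa^{-1}m(v,u)\le v-u\le\kappa\, m(v,u),\label{eq:comp}\\
|v-u-\lambda(v)m(v,u)|\le\kappa\, m(v,u)^2,\qquad |\lambda(v)-\lambda(u)|\le\kappa(v-u).\label{eq:taylor}
\end{gather}
To explain the name, let $(V,U)$ be the success probabilities in a random stratum, with $m(V,U)=t$ in every stratum. The marginal effect is $m(\E V,\E U)=t\,\E\lambda(V)/\lambda(\E V)+O(t^2)$. The coefficient of $t$ equals one for all laws of $V$ exactly when $\lambda$ is affine.

\medskip
\noindent{\bf Example:} A $C^2$ link $\ell$ with $\ell'>0$ gives the scale $m(v,u)=\ell(v)-\ell(u)$, with $\lambda=1/\ell'$. This profile is affine exactly when $\ell$ is the identity or the logarithm, up to affine changes of its argument and value. For links, first-order collapsibility is therefore ordinary collapsibility.

\begin{definition}[Relative Ignorability on a Scale]\label{def:ri}
The missing components are relatively ignorable on the scale $m$ if there are functions $\theta_j^*$ such that
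\[
m\big(V_j^*(x),Q_j^*(x,a)\big)=\theta_j^*(\mathcal O_j(x),a)\qquad\text{for all }j,x,a.
\]
\end{definition}

This formalizes the informal notion of equal effects in \cite{bleile}, and differs from the conditional-expectation definition given there. For a link, it says that $\ell(Q_j^*(x,a))$ is an arbitrary function of $x$ plus a function of $(\mathcal O_j(x),a)$. The missing variables may affect prognosis and later observations, and may respond to treatment. An action is optimal at $x$ exactly when $\theta_j^*(\mathcal O_j(x),a)=0$, so some reactive policy is optimal at every state.

\begin{definition}[Episode with $r$ Rollouts]
An episode with $r$ rollouts begins with one run of the process from a fresh initial state. The learner may then, up to $r-1$ times, return to a state visited earlier in the episode and run the process from there with fresh randomness. It does not see the missing components of that state.
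\end{definition}

The case $r=1$ is ordinary online reinforcement learning.

\section{Main Results}

Fix a scale $m$ and an integer $r\ge1$. We assume the following:
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The missing components are relatively ignorable on the scale $m$.
\item\label{A2} The learner is given a policy $b$ with $\PP^b(O_j=o)\ge q>0$ for all $j$ and $o\in\mathcal X_j^o$.
\end{enumerate}
The overlap condition \ref{A2} concerns single observations. It requires no coverage of hidden states or of histories.

Let $N_r(H,S,K,q,\varepsilon)$ be the least $N$ for which some learner, using $N$ episodes with $r$ rollouts, returns a policy with expected loss at most $\varepsilon\in(0,1)$ in every process satisfying \ref{A1} and \ref{A2}. Constants may depend on $m$, $I$ and $r$. The notation $\widetilde O$ also hides logarithmic factors, including those in a failure probability $\beta$. We write $d=HSK+1$.

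\subsection{Learning Under Collapsibility}

A reactive policy $\pi$ is \emph{$\delta$-accurate from time $h$} if $\theta_j^*(o,\pi_j(o))\le\delta$ for all $j\ge h$ and all $o$. For a nonempty set $\J$ of times, put
\[
F_\J(\pi)=\frac1{|\J|}\sum_{k\in\J}\E^bV_k^\pi(X_k),\qquad F_\J^*=\frac1{|\J|}\sum_{k\in\J}\E^bV_k^*(X_k).
\]

\begin{lemma}\label{lem:transfer}
Let $\pi$ be reactive.
\begin{enumerate}[label=(\alph*)]
\item If $\pi$ is $\delta$-accurate from time $h$, then $0\le V_j^*(x)-V_j^\pi(x)\le\kappa H\delta$ for all $j\ge h$ and all $x$.
\item If $F_\J^*-F_\J(\pi)\le\omega$, then $\theta_k^*(o,\pi_k(o))\le\kappa H\omega/q$ for all $k\in\J$ and all $o$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:comp} and \ref{A1}, $\Delta_j(x,a)$ is within a factor $\kappa$ of $\theta_j^*(\mathcal O_j(x),a)$. Part (a) follows from \eqref{eq:pd}. In part (b), all terms of the average are nonnegative. Hence, by \eqref{eq:pd} and \ref{A2},
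\[
H\omega\ge\E^b[V_k^*(X_k)-V_k^\pi(X_k)]\ge\E^b\Delta_k(X_k,\pi_k(O_k))\ge\frac q\kappa\,\theta_k^*(o,\pi_k(o)).\qedhere
\]
\end{proof}

Our algorithm moves backward in time and alternates two operations. \emph{Screening} extends an accurate policy by one step, but multiplies its error by a factor of order $H$. \emph{Refinement} then restores the original accuracy, so that errors do not compound.

We call sets $C_j(o)\subset\mathcal A$, for $j\ge h$ and $o\in\mathcal X_j^o$, a \emph{$B$-shortlist from time $h$} if each contains an optimal action and $\theta_j^*(o,a)\le B$ for all $a\in C_j(o)$.

\begin{lemma}[Screening]\label{lem:screen}
Given a policy $\pi$ that is $\delta$-accurate from time $h+1$, one can find a $6\kappa^2H\delta$-shortlist from time $h$, with probability at least $1-\beta$, using $\widetilde O(HK/(q\delta^2))$ episodes.
\end{lemma}

\begin{proof}
For each $j\ge h$ and $a$, run $\widetilde O(1/(q\delta^2))$ episodes that follow $b$ before time $j$, take action $a$, and then follow $\pi$. Let $\widehat Q_j(o,a)$ be the average outcome among those with $O_j=o$. By the Chernoff and Hoeffding inequalities, with probability at least $1-\beta$, every such average is within $\delta$ of $\E^b[Q_j^\pi(X_j,a)\mid O_j=o]$. Let $C_j(o)$ contain the actions whose estimate is within $3\kappa H\delta$ of the largest estimate.

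Put $\bar v=\E^b[V_j^*(X_j)\mid O_j=o]$. Every action satisfies
\[
\widehat Q_j(o,a)\le\bar v-\kappa^{-1}\theta_j^*(o,a)+\delta.
\]
By Lemma \ref{lem:transfer}(a), an optimal action has estimate at least $\bar v-\kappa H\delta-\delta$. It is therefore retained. Every retained action then satisfies $\kappa^{-1}\theta_j^*(o,a)\le4\kappa H\delta+2\delta\le6\kappa H\delta$.
\end{proof}

On a shortlist, the loss is linear in $\theta^*$ up to an error of second order. The coefficients involve $\lambda$ evaluated at the values of hidden states. These values cannot be observed, but when $\lambda$ is a polynomial the coefficients have unbiased estimates.

For $\omega\in(0,1)$, let $T(\omega)=\lceil C_0d\log(d/\omega)\rceil$, where $C_0$ is a sufficiently large constant. When $\lambda(v)=\sum_{i=0}^rc_iv^i$, we enlarge $\kappa$ so that $\sum_i|c_i|\le\kappa$.

\begin{lemma}[Refinement]\label{lem:refine}
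Suppose that $\lambda$ is a polynomial of degree at most $r$. Let a $B$-shortlist from time $h$ be given, with
\begin{equation}\label{eq:small}
16\kappa^2H^2B^2\sqrt{T(\omega)}\le\omega.
\end{equation}
For any nonempty $\J\subset\{h,\dots,H\}$, one can find a reactive policy with $F_\J^*-F_\J(\pi)\le\omega$, with probability at least $1-\beta$, using $\widetilde O(d^2/\omega^2)$ episodes with $r$ rollouts.
\end{lemma}

\begin{proof}
Write $T=T(\omega)$, $\zeta=\omega/(4\sqrt T)$ and $v^*=F_\J^*$. Condition \eqref{eq:small} says that $4\kappa^2H^2B^2\le\zeta$, so in particular $\kappa HB\le1$. Regard $\theta^*$ as a vector indexed by the triples $(j,o,a)$ with $j\ge h$ and $a\in C_j(o)$. Let $e_{j,o,a}$ be the corresponding unit vectors.

\emph{The experiment.} Let $\pi$ be a reactive policy that chooses from the shortlist. Draw $k\in\J$ and $l\in\{1,\dots,H\}$ uniformly and independently. Follow $b$ before time $k$ and $\pi$ from time $k$ on, obtaining an outcome $Y_1$. If $l<k$, set $\Phi=0$. Otherwise, run $\pi$ another $r-1$ times from $X_l$, obtaining $Y_2,\dots,Y_r$, and set
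\[
\Phi=H\Big(c_0+\sum_{i=1}^rc_iY_1\cdots Y_i\Big)e_{l,O_l,A_l}.
\]
Given $k\le l$ and $X_l$, the outcomes are independent with mean $V_l^\pi(X_l)$. Hence
\[
\E Y_1=F_\J(\pi),\qquad \E\langle\Phi,\theta^*\rangle=\E\sum_{j\ge k}\lambda\big(V_j^\pi(X_j)\big)\,\theta_j^*(O_j,A_j).
\]
The policy $\pi$ is $B$-accurate from time $h$. By \eqref{eq:taylor} and Lemma \ref{lem:transfer}(a), each summand differs from $\Delta_j(X_j,A_j)$ by at most $\kappa B^2+\kappa^2HB^2$. Thus \eqref{eq:pd} gives
\begin{equation}\label{eq:bias}
\big|\E[Y_1+\langle\Phi,\theta^*\rangle]-v^*\big|\le2\kappa^2H^2B^2\le\zeta/2.
\end{equation}
We also have $\|\Phi\|_2\le\kappa H$ and $|\langle\Phi,\theta^*\rangle|\le1$.

\emph{The procedure.} A hypothesis is a pair $(v,\theta)$ with all coordinates in $[0,1]$ and with $\min_{a\in C_j(o)}\theta_j(o,a)=0$ for all $j,o$. The pair $(v^*,\theta^*)$ is a hypothesis. In round $t=1,\dots,T$, choose a hypothesis $(v^t,\theta^t)$ that maximizes $v$ subject to
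\begin{equation}\label{eq:constraint}
|\bar Y^{t'}+\langle\bar\Phi^{t'},\theta\rangle-v|\le\zeta\qquad\text{for all }t'<t.
\end{equation}
Let $\pi^t$ choose shortlisted actions at which $\theta^t$ vanishes. Repeat the experiment $O(\zeta^{-2}\log(T/\beta))$ times with $\pi^t$, and let $\bar Y^t,\bar\Phi^t$ be the averages of $Y_1,\Phi$. Stop and return $\pi^t$ if $\bar Y^t\ge v^t-3\sqrt T\zeta$. If the constraints become infeasible, or no round stops, return any policy. This uses $\widetilde O(d^2/\omega^2)$ episodes.

\emph{Correctness.} By \eqref{eq:bias} and Hoeffding's inequality, with probability at least $1-\beta$, every round satisfies
\[
|\bar Y^t-F_\J(\pi^t)|\le\zeta,\qquad|\bar Y^t+\langle\bar\Phi^t,\theta^*\rangle-v^*|\le\zeta.
\]
On this event $(v^*,\theta^*)$ stays feasible, so $v^t\ge v^*$. If round $t$ stops, then $F_\J(\pi^t)\ge v^*-(3\sqrt T+1)\zeta\ge v^*-\omega$.

Suppose that no round stops. Put $\psi_t=(1,-\bar\Phi^t)$ and $\xi_t=(v^t-v^*,\theta^t-\theta^*)$, padded with zeros to lie in $\mathbb R^d$. Both hypotheses satisfy \eqref{eq:constraint}, so $|\langle\psi_{t'},\xi_t\rangle|\le2\zeta$ for $t'<t$. The choice of $\pi^t$ gives $\langle\bar\Phi^t,\theta^t\rangle=0$, so
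\[
\langle\psi_t,\xi_t\rangle=v^t-v^*+\langle\bar\Phi^t,\theta^*\rangle\ge v^t-\bar Y^t-\zeta\ge2\sqrt T\zeta.
\]
Let $G_t=(\zeta^2/d)\,\mathrm{Id}+\sum_{t'<t}\psi_{t'}\psi_{t'}^\top$. Since $\|\xi_t\|_2^2\le d$, we have $\xi_t^\top G_t\xi_t\le4T\zeta^2$. The Cauchy--Schwarz inequality gives $\psi_t^\top G_t^{-1}\psi_t\ge1$, and hence $\det G_{t+1}\ge2\det G_t$. On the other hand, $\|\psi_t\|_2^2\le2\kappa^2H^2$ and $\det G_{T+1}\le(\operatorname{tr}G_{T+1}/d)^d$. Therefore
\[
2^T\le\big(1+2\kappa^2H^2T/\zeta^2\big)^d=\big(1+32\kappa^2H^2T^2/\omega^2\big)^d.
\]
Since $H\le d$, this is false when $C_0$ is large enough.
\end{proof}

\begin{theorem}[Polynomial Learning]\label{thm:upper}
If $\lambda$ is a polynomial of degree at most $r$, then
\[
N_r(H,S,K,q,\varepsilon)=\widetilde O\Big(\frac{d^2}{\varepsilon^2}+\frac{H^{13}d^4}{q^6\varepsilon^{4/3}}\Big).
\]
The bound is attained by a learner that returns a reactive policy.
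\end{theorem}

\begin{proof}
For a small constant $c>0$, set
\[
\delta=\frac{c\,q^2\varepsilon^{2/3}}{H^5d},\qquad B=6\kappa^2H\delta,\qquad\omega_1=\frac{q\delta}{\kappa H},\qquad\omega_2=\frac\varepsilon2.
\]
For $\omega=\omega_1$ and $\omega=\omega_2$, the ratio of the left side of \eqref{eq:small} to its right side is, respectively,
\[
O\Big(c\,q\,\varepsilon^{2/3}\sqrt{d^{-1}\log\big(d/(cq\varepsilon)\big)}\Big)\qquad\text{and}\qquad O\Big(c^2\varepsilon^{1/3}\sqrt{d^{-3}\log(d/\varepsilon)}\Big).
\]
Both tend to zero with $c$, uniformly in the other parameters. Fix $c$ so that \eqref{eq:small} holds in both cases.

Every reactive policy is $\delta$-accurate from time $H+1$. For $h=H,\dots,2$, apply Lemma \ref{lem:screen} to the current policy to get a $B$-shortlist from time $h$. Then apply Lemma \ref{lem:refine} with $\J=\{h,\dots,H\}$ and $\omega=\omega_1$. By Lemma \ref{lem:transfer}(b), the new policy is $\delta$-accurate from time $h$. At $h=1$, screen once more and refine with $\J=\{1\}$ and $\omega=\omega_2$. The result has loss at most $\varepsilon/2$.

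With $\beta=\varepsilon/(4H)$, all $2H$ calls succeed with probability at least $1-\varepsilon/2$. The expected loss is therefore at most $\varepsilon$. The number of episodes is $\widetilde O(d^2/\omega_2^2+Hd^2/\omega_1^2)$, which also covers the cost of screening.
\end{proof}

\subsection{Hardness Without Collapsibility}

In this subsection, $\lambda$ is not a polynomial of degree at most $r$. We build a process in which a patient is treated in phases. An uninformed learner makes about half of its decisions wrongly in each phase. Any deviation from one half is absorbed into the distribution of a hidden type in the next phase. This changes the average cost of later errors, but it changes nothing that $r$ outcomes can detect.

\paragraph{Hidden types.}
There is an interior point $u^\circ$ of $I$ such that $\lambda$ is not a polynomial of degree at most $r$ on any neighbourhood of $u^\circ$. Otherwise the local polynomials would agree on overlaps, and $\lambda$ would be one polynomial on $I$. Choose $\eta>0$ with $[u^\circ-4\eta,u^\circ+4\eta]\subset I$.

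Interpolate $\lambda$ at $r+1$ points within $\eta$ of $u^\circ$, and add one more such point at which the interpolation fails. Call these points $u_0,\dots,u_{r+1}$. By linear algebra, there are numbers $w_i$ with $|w_i|\le1/(r+2)$ and
\begin{equation}\label{eq:moments}
\sum_iw_if(u_i)=0\ \text{ for all polynomials $f$ of degree at most }r,\qquad g:=\sum_iw_i\lambda(u_i)>0.
\end{equation}
For $|\alpha|\le1$, let $P_\alpha(i)=1/(r+2)+\alpha w_i$. This is a probability distribution on the \emph{types} $i=0,\dots,r+1$. Fix the constants
\[
\sigma=\min\Big\{\frac{\eta}{2\kappa},\frac{g}{4\kappa^2}\Big\},\qquad\tau=\min\Big\{\frac12,\frac g{8\kappa}\Big\}.
\]

\paragraph{Values within a phase.}
Let $H\ge9$, and let $n\ge2$ be the largest integer with $2n^2<H$. Divide the first $2n^2$ times into $n$ phases of length $2n$. For phase $p$, put $\sigma_p=2^{1-p}\sigma$.

\begin{lemma}\label{lem:ladder}
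There are numbers $z_{p,i,k}$, for $0\le k\le2n$, within $2\eta$ of $u^\circ$, such that
\[
m(z_{p,i,k},z_{p,i,k+1})=\frac{\sigma_p}n\quad(k<2n),\qquad|z_{p,i,k}-u_i|\le\kappa\sigma_p\frac{|k-n|}n,
\]
and $g_p:=\sum_iw_iz_{p,i,0}\ge g\sigma_p/2$.
\end{lemma}

\begin{proof}
For $|v-u^\circ|\le2\eta$, inequality \eqref{eq:comp} gives a unique $\varphi(v)\in[v-\kappa\sigma_p/n,v]$ with $m(v,\varphi(v))=\sigma_p/n$. The map $\varphi$ is continuous. Starting in $[u_i,u_i+\kappa\sigma_p]$, its first $2n$ iterates stay within $2\eta$ of $u^\circ$. Since $\varphi^n(u_i)\le u_i\le\varphi^n(u_i+\kappa\sigma_p)$, some $z$ in this interval has $\varphi^n(z)=u_i$. Setting $z_{p,i,k}=\varphi^k(z)$ gives the two displayed properties.

Summing \eqref{eq:taylor} over the first $n$ steps gives $|z_{p,i,0}-u_i-\sigma_p\lambda(u_i)|\le2\kappa^2\sigma_p^2$. Now use \eqref{eq:moments} with $f(u)=u$, together with $\sum_i|w_i|\le1$, to obtain $g_p\ge g\sigma_p-2\kappa^2\sigma_p^2\ge g\sigma_p/2$.
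\end{proof}

Let $\bar z_p=\sum_iP_0(i)z_{p,i,0}$, so that $\sum_iP_\alpha(i)z_{p,i,0}=\bar z_p+\alpha g_p$.

\paragraph{The process.}
Let $\mathcal A=\{0,1\}$. For each sequence $s\in\{0,1\}^{2n^2}$ we define a process $M_s$. A patient is \emph{waiting}, \emph{treated} or \emph{discharged}. The observation says only whether the patient is treated.
\begin{itemize}
\item The patient waits until a random entry phase. This is phase $1$ with probability $1/2$, and is otherwise uniform on $2,\dots,n$. On entry, the patient is treated and receives a type drawn from $P_0$.
\item The state of a treated patient records the type $i$ and the number $k$ of \emph{errors} in the current phase. An error is a time $j$ with $A_j\ne s_j$. Actions have no effect on other patients.
\item Suppose that a treated patient ends phase $p<n$ with $|k-n|\le\tau n$. With probability $1/2$, the patient is discharged with prognosis $2u_i-\bar z_{p+1}$. Otherwise the patient is treated in phase $p+1$, with a new type drawn from $P_\alpha$, where
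\[
\alpha=2(z_{p,i,k}-u_i)/g_{p+1}.
\]
\item If a treated patient ends phase $p$ with $p=n$ or $|k-n|>\tau n$, the patient is discharged with prognosis $z_{p,i,k}$.
\item A discharged patient keeps the same prognosis, which is the mean of $Y$. After phase $n$, every patient is discharged and there is only one observed value.
\end{itemize}

\begin{lemma}\label{lem:valid}
The process $M_s$ is well defined and satisfies \ref{A1}. It satisfies \ref{A2} with $q=1/H$ for every policy $b$. Each error in phase $1$ has $\Delta_j\ge\sigma/(\kappa n)$.
\end{lemma}

\begin{proof}
Every prognosis is within $4\eta$ of $u^\circ$, and so lies in $I$. Lemma \ref{lem:ladder} gives $|\alpha|\le8\kappa\tau/g\le1$.

We claim that the optimal value is the prognosis for a discharged patient, $\bar z_p$ for a patient waiting for phase $p$, and $z_{p,i,k}$ for a treated patient. Argue by backward induction. When a phase ends with $k$ errors, the next state has mean value $z_{p,i,k}$. This is immediate under the fourth rule. Under the third rule, the mean is
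\[
\tfrac12(2u_i-\bar z_{p+1})+\tfrac12(\bar z_{p+1}+\alpha g_{p+1})=z_{p,i,k}.
\]
At a treated state with $k$ errors so far, action $s_j$ therefore has value $z_{p,i,k}$, and the other action has the smaller value $z_{p,i,k+1}$. This proves the claim.

It follows that \ref{A1} holds, with $\theta_j^*=\sigma_p/n$ for an error and $\theta_j^*=0$ otherwise. The bound on $\Delta_j$ comes from \eqref{eq:comp}. Finally, in every phase the patient is treated with probability at least $1/(2n)$, and is not treated with probability at least $1/4$.
\end{proof}

We compare $M_s$ with two auxiliary processes, which need not satisfy \ref{A1}. The process $M_s'$ differs from $M_s$ only in giving prognosis $u_i$ to patients discharged at the end of phase $n$. The process $M_\circ$ differs from $M_s'$ in using the third rule with $\alpha=0$ at the end of every phase $p<n$, whatever the number of errors. The law of the data in $M_\circ$ does not depend on $s$.

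Each rollout has a complete action sequence, including any part inherited from an earlier rollout. Call the learner's transcript \emph{$s$-balanced} if, in every phase, each of these sequences differs from $s$ in between $(1-\tau)n$ and $(1+\tau)n$ places.

\begin{lemma}\label{lem:same}
For any learner using episodes with $r$ rollouts, each $s$-balanced transcript has the same probability in $M_s'$ and in $M_\circ$.
\end{lemma}

\begin{proof}
The probability of a transcript is a product of two kinds of factors. Those that describe the learner's choices are the same in both processes. The others give, for each episode, the probability of its observations and outcomes when its tree of rollouts and its actions are fixed in advance. It suffices to compare these for one balanced tree, which has at most $r$ leaves.

In both processes, the observations are determined by the entry phase and by the fair coins of the third rule. These have the same law in both, so condition on them. This fixes the nodes $\nu$ of the tree at which a type $i_\nu$ is drawn. Assign each leaf to the last such node on its path.

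Given all types, the outcomes are independent. The mean of a leaf assigned to $\nu$ is $2u_{i_\nu}-\bar z_{p+1}$ if $\nu$ is in phase $p<n$, and is $u_{i_\nu}$ if $\nu$ is in phase $n$. Thus the probability of a given vector of outcomes is
\[
\E\prod_\nu f_\nu(u_{i_\nu}),
\]
where the $f_\nu$ are polynomials of degree at most $r$ that are the same in both processes. Order the nodes by time. Given the types at all earlier nodes, $i_\nu$ has law $P_\alpha$ for some $\alpha$. By \eqref{eq:moments}, $\sum_iP_\alpha(i)f_\nu(u_i)$ does not depend on $\alpha$. Integrating out the types from last to first gives $\prod_\nu\sum_iP_0(i)f_\nu(u_i)$ in both processes.
\end{proof}

\begin{theorem}[Superpolynomial Lower Bound]\label{thm:lower}
If $\lambda$ is not a polynomial of degree at most $r$, there are $\varepsilon_0,c>0$ such that, for all sufficiently large $H$,
\[
N_r(H,2,2,1/H,\varepsilon_0)\ge\exp(c\sqrt H).
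\]
\end{theorem}

\begin{proof}
Let $b$ be the uniform policy, and take a learner that uses $N$ episodes. Append one more episode, consisting of a single run of the returned policy. Let $E_s$ be the event that the extended transcript is $s$-balanced and that the patient in the last episode is treated in phase $1$.

Draw $s$ uniformly. In $M_\circ$, it is independent of the transcript, so each distance in the definition of balance is binomial with parameters $2n$ and $1/2$. By Hoeffding's inequality and a union bound,
\[
\E_s\PP_{M_\circ}(E_s)\ge\tfrac12-2(N+1)rn\,e^{-\tau^2n}.
\]
By Lemma \ref{lem:same}, the same bound holds for $M_s'$. The processes $M_s$ and $M_s'$ differ only in their prognoses, by at most $\kappa\sigma_n$. Couple them until an outcome differs. There are at most $(N+1)r$ outcomes, so
\[
\E_s\PP_{M_s}(E_s)\ge\tfrac12-(N+1)r\big(2ne^{-\tau^2n}+\kappa\sigma2^{1-n}\big).
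\]
For a small constant $c$ and all large $H$, this is at least $1/4$ whenever $N\le\exp(c\sqrt H)$.

On $E_s$, the last run makes at least $n/2$ errors in phase $1$. By Lemma \ref{lem:valid}, its sum of gaps $\Delta_j$ is at least $\sigma/(2\kappa)$. By \eqref{eq:pd}, the expected loss is at least $\sigma/(8\kappa)$ for some $s$. Take $\varepsilon_0=\sigma/(9\kappa)$.
\end{proof}

The missing variables in the clinical examples of \cite{bleile}, insurance status and genotype, are fixed at baseline. This restriction does not remove the difficulty.

\begin{corollary}\label{cor:static}
Let $r=1$, and suppose that $\lambda$ is not affine. The lower bound of Theorem \ref{thm:lower} also holds, with $S=O(H)$ and $1/q=O(H^2)$, for processes whose missing component never changes during an episode.
\end{corollary}

\begin{proof}
At each time, $M_s$ has at most $R=O(H)$ states. Label them by residues modulo $R$. At the start of an episode, draw a missing variable $W$ uniformly from $\mathbb Z_R^H$. At time $j$, reveal $O_j$ and $Z_j=X_j+W_j$. The state $(W,O_j,Z_j)$ is equivalent to $(W,X_j)$, so it is Markov and has the same optimal action values. Hence \ref{A1} holds.

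Given $X_1,\dots,X_j$ and everything observed before time $j$, the variable $Z_j$ is uniform. Thus \ref{A2} holds with $q=1/(HR)$. A learner for the new process, and the policy it returns, can be simulated in $M_s$ by generating each $Z_j$ at random. The proof of Theorem \ref{thm:lower} applies to the simulated learner.
\end{proof}

\subsection{The Dichotomy}

It remains to show that $\sqrt H$ is the right exponent. We use the blockwise policy search of Li \cite{gli}. Lemma \ref{lem:transfer} takes the place of the assumption on state coverage made there.

\begin{lemma}\label{lem:block}
For every scale, with $G=3\kappa^2H^2/q$,
\[
N_1(H,S,K,q,\varepsilon)\le\operatorname{poly}(H,S,K,1/q,1/\varepsilon)\,\exp\Big(4\sqrt{H\log K\log G}\Big).
\]
\end{lemma}

\begin{proof}
Split the times into $D=\lceil H/L\rceil$ blocks of length at most $L$, and put $\zeta=\varepsilon/(2\kappa HG^D)$. Treat the blocks from last to first. Suppose that the current block is $\J=\{h,\dots,h'\}$, and that we have a policy $\hat\pi$ that is $\delta$-accurate from time $h'+1$, with $\delta\ge\zeta$. Initially $\delta=\zeta$.

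Draw $k\in\J$ uniformly. Follow $b$ before time $k$, act uniformly from $k$ to $h'$, and then follow $\hat\pi$. For each reactive $\pi$ that agrees with $\hat\pi$ after $h'$, the variable
\[
K^{h'-k+1}\,Y\,\mathbf 1\{A_j=\pi_j(O_j)\text{ for }k\le j\le h'\}
\]
lies in $[0,K^L]$ and has mean $F_\J(\pi)$. There are at most $K^{SL}$ choices of $\pi$ on the block. Hence $O(K^{2L}\zeta^{-2}(SL\log K+\log(H/\varepsilon)))$ episodes estimate all these means within $\zeta$, except with probability $\varepsilon/(2H)$.

The choice that is optimal on the block has $F_\J(\pi)\ge F_\J^*-\kappa H\delta$, by Lemma \ref{lem:transfer}(a). The empirical maximizer therefore has $F_\J^*-F_\J(\pi)\le3\kappa H\delta$. By Lemma \ref{lem:transfer}(b), it is $G\delta$-accurate from time $h$. After $D$ blocks, the loss is at most $\kappa HG^D\zeta=\varepsilon/2$, except with probability $\varepsilon/2$.

Finally, take $L=\min\{H,\lceil\sqrt{H\log G/\log K}\rceil\}$. Then
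\[
K^{2L}G^{2D}\le K^2G^2\exp\Big(4\sqrt{H\log K\log G}\Big).\qedhere
\]
\end{proof}

\begin{theorem}[Collapsibility Dichotomy]\label{thm:main}
For every scale $m$ and every $r\ge1$, the sample complexity $N_r$ is bounded by a polynomial in $H,S,K,1/q,1/\varepsilon$ if and only if the profile of $m$ is a polynomial of degree at most $r$. When it is not, for each fixed $\varepsilon\le\varepsilon_0$,
\[
\exp\big(\Omega(\sqrt H)\big)\le N_r(H,2,2,1/H,\varepsilon)\le\exp\big(O(\sqrt{H\log H})\big).
\]
In particular, ordinary online learning under \ref{A1} and \ref{A2} has polynomial sample complexity if and only if $m$ is collapsible to first order.
\end{theorem}

\begin{proof}
Combine Theorems \ref{thm:upper} and \ref{thm:lower} with Lemma \ref{lem:block}, using $N_r\le N_1$.
\end{proof}

\subsection{Examples}

\paragraph{Example 1: An Unrecorded Genotype.}
Suppose that a genotype affects prognosis and symptoms, but is not recorded. If it has no interaction with treatment in a log-linear model for $Q_j^*$, or for $1-Q_j^*$, then an adaptive trial of polynomial size finds a near-optimal regime under overlap. The size does not depend on the number of genotypes. If the same assumption is made in a logistic model, Corollary \ref{cor:static} shows that no trial design has such a guarantee. The two models can have the same optimal regime and the same number of treatment parameters.

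\paragraph{Example 2: Ordinary Q-Learning.}
The algorithm of Theorem \ref{thm:upper} cannot be replaced by Q-learning on observations. The reason is the familiar aliasing of states \cite{singh}. Let $H=2$, with two equally likely and distinguishable initial states $x,x'$. At $x$, action $0$ leads to a state with prognosis $0.8$, and action $1$ leads to one with prognosis $0.7$. At $x'$, both actions lead to a state with prognosis $0.2$. The second action has no effect, and only the states with prognoses $0.8$ and $0.2$ share an observation.

Assumption \ref{A1} holds on every scale on $[0.2,0.8]$. Under uniform exploration, Q-learning assigns the shared observation the limiting value $0.4$. It therefore prefers the wrong action at $x$.

\section{Discussion}

Q-learning is known to converge when the optimal action values depend only on the observation \cite{majeed}. Eberhard, Vernade and Muehlebach \cite{eberhard} prove convergence of a variant when optimal policies are unaffected by how each group of aliased states is entered. Assumption \ref{A1} requires neither property, as Example 2 shows. Cao and Zhou \cite{cao} study abstractions that preserve differences of action values, which is the additive case of Definition \ref{def:ri}. Their estimators use the complete state to fit nuisance functions, whereas our learner never sees it.

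Several of our tools are established. Lemma \ref{lem:refine} uses optimistic elimination and a determinant argument in the manner of \cite{jiang,du}. For the risk difference, \eqref{eq:pd} is exactly linear in $\theta^*$, and those tools apply without screening. The new steps in Theorem \ref{thm:upper} concern a nonconstant profile. They are the use of outcomes to estimate the hidden weights, and the backward alternation that keeps the nonlinear error of second order.

Theorem \ref{thm:lower} uses moment matching \cite{lepski,kwon} and a signal that decays geometrically over phases \cite{weisz}. The new step is to carry the effect of past actions in hidden heterogeneity, while keeping effects exactly constant on a prescribed scale. Li \cite{gli} obtains the rate $\exp(\Theta(\sqrt H))$ for policy learning with resets that cover the states. That result does not involve a scale, and so does not distinguish the relative risk from the odds ratio. To our knowledge, collapsibility has not previously been shown to characterize the sample complexity of policy learning.

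Our results have several limits. They concern a finite horizon and a terminal outcome, whereas \cite{bleile} considers discounted rewards. The constants depend on $I$. The maximization in Lemma \ref{lem:refine} is a mixed-integer linear program, and we do not claim polynomial running time. The lower bound is a worst-case statement and does not show that a particular clinical problem is hard. We also leave open the factor $\sqrt{\log H}$ in Theorem \ref{thm:main}, and whether the relative risk remains tractable without overlap.

\section{Conclusion}

We have determined the scales on which relative ignorability allows an agent to learn near-optimal decisions from polynomially many episodes under overlap. With one rollout per episode, they are exactly the scales that are collapsible to first order. With $r$ rollouts, they are exactly those whose profile is a polynomial of degree at most $r$. A variable can thus be irrelevant to every optimal decision and still make those decisions hard to learn.

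\end{document}
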